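\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\At}{\tilde{\mathbf{A}}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\im}{Im}

\title{Stochastic Rounding Lifts Singular Value Clusters\\
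Unless a Submatrix Is Nearly Exact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic rounding is known to raise the smallest singular value of a sufficiently tall matrix and, under a spectral gap, the total energy of the spectral tail. We bound the individual singular values of a rounded $n\times d$ matrix, $n\ge d$, with no assumption on its aspect ratio, norm or spectrum. Let $\rho$ be the resolution and let $m=n-d+k$. If the rounding variance averages at least a constant times $\rho^2$ on every $m\times k$ submatrix, then the $k$-th smallest singular value exceeds $c\rho m/\sqrt n$, except with probability $2e^{-ckm}$. In the worst case, the threshold and the exponent are optimal up to constants. For $k<d$ and $km$ large, the variance condition is also necessary if the bound is to hold for all matrices, of any magnitude, with given fractional parts. The previous norm-free estimate for square matrices, due to Nguyen, has an extra factor $n^k$ and is informative only for $k\gtrsim\log n$. We remove this factor for symmetric matrices as well. As a consequence, when the off-diagonal rounding variances are bounded below, the largest eigenvalue cluster that survives rounding has worst-case size $\Theta(\sqrt{\log n})$.
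\end{abstract}

\section{Introduction}

Stochastic rounding (SR) sends a number to one of its two neighbors on a grid, with probabilities that make the result unbiased. It is used in low-precision arithmetic because its errors tend to cancel~\cite{croci}. When applied to a matrix, it also acts as a regularizer. Dexter et al.~\cite{dexter} showed that SR raises the smallest singular value of a very tall matrix whose columns carry enough rounding variance. Ma, Yu and Drineas~\cite{myd} extended this to sufficiently large constant aspect ratios. They also bounded the expected gain in the sum of the small squared singular values, assuming a strong spectral gap and a fine grid. They left the near-square regime open, and asked whether assumptions of this kind are needed for SR to regularize a cluster.

For Gaussian noise, regularization requires no assumption on the input~\cite{sst,apsss}. Rounding noise differs in two ways. \textit{First,} its variance depends on the input and vanishes at entries that lie on the grid. \textit{Second,} it is discrete, and for discrete noise the Gaussian bound on the smallest singular value of a square matrix is false when the input has large norm~\cite{taovu,jss}. For identically distributed bounded noise, Nguyen~\cite{nguyen} proved that the $k$-th smallest singular value of a square matrix falls below $ck/\sqrt n$ with probability at most $n^ke^{-ck^2}$, whatever the input. This leaves about $\log n$ singular values uncontrolled, and he left open what the correct power of $n$ is.

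We therefore ask: \textit{How many small singular values can survive stochastic rounding, and which property of the input decides this?} We show that the worst case is governed by the submatrix with the least rounding variance, and that the failure probability needs no factor depending on the dimension.

\subsection{Stochastic Rounding and Block Variance}

Fix a grid $q_0+\rho\Z$ of resolution $\rho>0$. If $\A_{ij}=q+p_{ij}\rho$, with $q$ on the grid and $0\le p_{ij}<1$, then $\At_{ij}$ equals $q+\rho$ with probability $p_{ij}$ and $q$ otherwise. Entries are rounded independently. On its dynamic range, the uniformly dithered quantizer used in~\cite{myd} is the case $q_0=\rho/2$. In \emph{symmetric rounding}, we round the entries on and above the diagonal of a symmetric matrix and reflect them.

The normalized variances are $s_{ij}=\Var(\At_{ij})/\rho^2=p_{ij}(1-p_{ij})\le1/4$. For $\A\in\R^{n\times d}$ with $n\ge d$, and for $1\le k\le d$, put $m_k=n-d+k$ and define the \textbf{block variance}
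\begin{equation}\label{eq:nu}
\nu_k:=\min_{|I|=m_k,\ |J|=k}\ \frac1{km_k}\sum_{i\in I}\sum_{j\in J}s_{ij}.
\end{equation}
It is small precisely when some $m_k\times k$ submatrix has most of its entries close to the grid.

\subsection{Our contributions}

Our \textit{first contribution} (Section~\ref{sec:sv}) is a lower bound on the singular values for every shape. If $\nu_k\ge\nu_0>0$, then
\begin{equation}\label{eq:main}
\PP\left\{\sigma_{d-k+1}(\At)\le c\rho\,\frac{n-d+k}{\sqrt n}\right\}\le2e^{-ck(n-d+k)},
\end{equation}
where $c>0$ depends only on $\nu_0$. Nothing else is assumed about $\A$. Theorem~\ref{thm:sv} and Corollary~\ref{cor:block} give versions with absolute constants, in which $\nu_k$ may tend to zero.

Suppose, for example, that all $s_{ij}\ge\nu_0$, and allow a failure probability $\delta<1/2$. Then a rounded square matrix has only $O(\sqrt{\log(1/\delta)})$ singular values below $c\rho/\sqrt n$, however large $n$ is. With $O(\log(1/\delta))$ more rows than columns, it has none.

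We also identify inputs that are worst for SR (Proposition~\ref{prop:worst}). Let $k<d$ and leave the dynamic range unrestricted. Without changing any $p_{ij}$, one can make $\sigma_{d-k+1}(\At)$ arbitrarily small with probability at least $e^{-4\nu_kkm_k}$. Hence the exponent in~\eqref{eq:main} is optimal up to a constant, and for large $km_k$ the hypothesis on $\nu_k$ is necessary. The bound~\eqref{eq:main} is vacuous when $km_k$ is below a constant, and the same inputs show that the failure probability cannot be small there. The threshold is attained by a random sign matrix (Remark~\ref{rem:sharp}).

Our \textit{second contribution} (Section~\ref{sec:sym}) concerns symmetric rounding. If $s_{ij}\ge\nu_0$ for $i\ne j$, then any fixed interval of length $c\rho k/\sqrt n$ contains $k$ or more eigenvalues of $\At$ with probability at most $2e^{-ck^2}$. Consequently, with high probability no such cluster occurs anywhere in the spectrum once $k\ge C\sqrt{\log n}$. The order $\sqrt{\log n}$ cannot be improved.

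Both results rest on Lemma~\ref{lem:core}. Column-by-column arguments lose a factor $n$ for each small singular value, because they take a union bound over the columns that might lie too close to the span of the others. We instead charge each column its weight in the bottom singular subspace. We measure this weight at a scale, chosen separately for each column, at which the other columns predict it. The total charge then does not depend on the dimension. Appendix~\ref{app:prior} discusses earlier work and the sources of the other ingredients.

\section{Background}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and use bold letters for vectors and matrices. Singular values are ordered as $\sigma_1\ge\dots\ge\sigma_d$. The submatrix of $\mb X$ formed by the columns in $J$ is $\mb X_J$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, the semidefinite order by $\preceq$, the all-ones vector by $\mb 1$, and the imaginary unit by $\mathrm i$. Unless a dependence is stated, $C$ and $c$ are positive absolute constants whose values may change between occurrences.

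\subsection{Noise Model}

In all proofs we rescale so that $\rho=1$. Our upper bounds on probabilities use only the following facts: the entries of $\At-\A$ are independent (up to symmetry, in the symmetric case), centered, bounded by $1$, and have variances $s_{ij}\le1/4$.

Fix $k$ and abbreviate
\[
m=m_k,\qquad\nu=\nu_k,\qquad\omega=\nu m .
\]
Thus $k\le m$, with equality for square matrices. The main estimates assume that
\begin{equation}\label{eq:cond}
\nu>0\qquad\text{and}\qquad\omega\ge C_0\log(1/\nu),
\end{equation}
where $C_0$ is a large absolute constant. Since $\nu\le1/4$, this implies $\omega\ge C_0$. The block variance enters the proofs through the next lemma.

\begin{lemma}\label{lem:avg}
Let $\mb u\in[0,1]^n$ satisfy $\sum_iu_i\ge m$. Then fewer than $k$ columns $j$ have $\sum_is_{ij}u_i<\nu\sum_iu_i$.
\end{lemma}

\begin{proof}
After scaling down, we may assume that $\sum_iu_i=m$. Then $\mb u$ is a convex combination of indicator vectors of $m$-element sets. By~\eqref{eq:nu}, $\sum_{j\in J}\sum_is_{ij}u_i\ge\nu mk$ for every set $J$ of $k$ columns.
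\end{proof}

\subsection{Concentration of Quadratic Forms}

We need a Hanson--Wright type bound that remains useful when the variances are small. The following one is in the spirit of Adamczak~\cite{adamczak}. A proof is included in Appendix~\ref{app:quad}.

\begin{lemma}\label{lem:quad}
Let $\mb x$ have independent coordinates with $|x_i-\E x_i|\le1$. Let $\mb B$ be real symmetric with $\|\mb B\|\le1$, and let $y\ge\E\|\mb B\mb x\|^2$. Then
\[
\PP\left\{|\mb x^\top\mb B\mb x-\E\,\mb x^\top\mb B\mb x|\ge y/20\right\}\le Ce^{-cy}.
\]
\end{lemma}

\subsection{Resolvent and Coordinate Weights}\label{sec:resolvent}

We treat two cases together. Each has a symmetric matrix $\Hb$, a set $\Ic$ of row indices and a set $\Jc$ of column indices.
\begin{itemize}
\item In the \emph{rectangular case}, $\Hb=\left(\begin{smallmatrix}\mb 0&\At\\ \At^\top&\mb 0\end{smallmatrix}\right)$. The set $\Ic$ indexes the $n$ rows of $\At$, and the disjoint set $\Jc$ indexes its $d$ columns.
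\item In the \emph{symmetric case}, $\Hb=\At-\lambda\Id$ for a fixed $\lambda\in\R$, and $\Ic=\Jc=[n]$.
\end{itemize}
For $t>0$, define
\[
u_i(t):=\left[t^2(\Hb^2+t^2\Id)^{-1}\right]_{ii},\qquad
\tau(t):=\sum_{i\in\Ic}u_i(t),\qquad
\eta_j(t):=\sum_{i\in\Ic}s_{ij}u_i(t)\quad(j\in\Jc).
\]
The \emph{weight} $u_i(t)\in[0,1]$ is nondecreasing in $t$. It measures how much of coordinate $i$ lies in the eigenspaces with eigenvalues of size $O(t)$. The quantity $\eta_j(t)$ measures how much of the noise in column $j$ points into those eigenspaces.

In the rectangular case, the weights on $\Ic$ and on $\Jc$ are the diagonal entries of $t^2(\At\At^\top+t^2\Id)^{-1}$ and of $t^2(\At^\top\At+t^2\Id)^{-1}$, respectively. The first trace exceeds the second by $n-d$. So in both cases
\begin{equation}\label{eq:trace}
\sum_{j\in\Jc}u_j(t)\le\tau(t).
\end{equation}

Let $\Hb^{(j)}$ be $\Hb$ with row and column $j$ deleted. We write $\PP_j$ and $\E_j$ for probability and expectation conditional on $\Hb^{(j)}$.

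\begin{lemma}[Predicting a weight]\label{lem:predict}
For each $j\in\Jc$ there are positive functions $y_j(t)$ and $w_j(t)$, determined by $\Hb^{(j)}$, such that:
\begin{enumerate}
\item[(a)] $y_j$ is continuous, strictly increasing and unbounded, and $y_j(t)\ge\eta_j(t)-1/2$ for every outcome;
\item[(b)] $w_j(t)\le t^2/y_j(t)$;
\item[(c)] for every $t>0$, which may depend on $\Hb^{(j)}$, the event $\Tc_j(t):=\{w_j(t)/6\le u_j(t)\le6w_j(t)\}$ satisfies $\PP_j(\Tc_j(t)^c)\le Ce^{-cy_j(t)}$.
\end{enumerate}
\end{lemma}

The proof, in Appendix~\ref{app:predict}, expresses $u_j(t)$ through a quadratic form in column $j$ and replaces this form by its conditional mean.

\section{Replacing the Union Bound over Columns}\label{sec:core}

Assume~\eqref{eq:cond} throughout this section. We first show that the weights have a small sum even when each one is evaluated at its own scale.

\begin{lemma}\label{lem:sum}
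Let $Y\ge\omega$. For any outcome, any $\Jc'\subseteq\Jc$, and any scales $T_j>0$ with $y_j(T_j)\le Y$ for all $j\in\Jc'$,
\[
\sum_{j\in\Jc'}u_j(T_j)\le3Y/\nu .
\]
\end{lemma}

\begin{proof}
Since $k\le m\le Y/\nu$, we may assume that $|\Jc'|\ge k$. Let $T$ be the $k$-th largest of the $T_j$. By Lemma~\ref{lem:predict}(a), at least $k$ indices satisfy $\eta_j(T)\le y_j(T)+1/2\le2Y$. By Lemma~\ref{lem:avg}, either $\tau(T)<m$ or $\nu\tau(T)\le2Y$. In both cases $\tau(T)\le2Y/\nu$. The $k-1$ indices with the largest scales contribute at most $k-1\le Y/\nu$ to the sum. By monotonicity and~\eqref{eq:trace}, the others contribute at most $\tau(T)$.
\end{proof}

Now fix $t>0$. Call an index $j\in\Jc$
\begin{itemize}
\item \emph{quiet} if $\eta_j(t)<\omega/2$;
\item \emph{light} if it is not quiet and $u_j(t)\le24t^2/\omega$;
\item \emph{heavy} otherwise.
\end{itemize}
Let $W$ be the sum of $u_j(t)$ over the heavy indices, and let $\Nc$ be the number of eigenvalues of $\Hb$ in $[-t,t]$.

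\begin{lemma}[Heavy weight]\label{lem:core}
For every $t>0$ and every integer $r$,
\[
\E\left[W\,\ind{\Nc\ge r}\right]\le e^{-c\omega}\,\PP\{\Nc\ge r-2\}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Scales.} For $j\in\Jc$ and $a=0,1,2,\dots$, define $t_{j,a}\ge t$ by $y_j(t_{j,a})=2^ay_j(t)$. Write $y_{j,a}$, $w_{j,a}$ and $\Tc_{j,a}$ for $y_j$, $w_j$ and $\Tc_j$ at this scale. Let $\Nc_j$ be the number of eigenvalues of $\Hb^{(j)}$ in $[-t,t]$, and put
\[
\chi_j:=\ind{\Nc_j\ge r-1\text{ and }y_j(t)\ge\omega/4}.
\]
All of $t_{j,a}$, $y_{j,a}$, $w_{j,a}$ and $\chi_j$ are determined by $\Hb^{(j)}$. By Cauchy interlacing, $|\Nc-\Nc_j|\le1$.

\textbf{Step 2: The first scale with a correct prediction.} Suppose that $\Nc\ge r$ and that $j$ is heavy. Then $y_j(t)\ge\omega/2-1/2\ge\omega/4$, so $\chi_j=1$. Moreover,
\[
u_j(t)>24t^2/\omega\ge6t^2/y_j(t)\ge6w_j(t),
\]
so $\Tc_{j,0}$ fails. Since $\PP_j(\Tc_{j,a}^c)\to0$ as $a\to\infty$, almost surely there is a first $a\ge1$ for which $\Tc_{j,a}$ holds. For this $a$, the event $\Tc_{j,a-1}$ fails and $u_j(t)\le u_j(t_{j,a})\le6w_{j,a}$. Hence, almost surely,
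\begin{equation}\label{eq:charge}
W\,\ind{\Nc\ge r}\le6\sum_{j\in\Jc}\sum_{a\ge1}\chi_j\,w_{j,a}\,\ind{\Tc_{j,a-1}\text{ fails}}.
\end{equation}

\textbf{Step 3: Averaging over column $j$.} By Lemma~\ref{lem:predict}(c) and $y_{j,a-1}=y_{j,a}/2$, we have $\PP_j(\Tc_{j,a-1}^c)\le Ce^{-cy_{j,a}}$. If $\chi_j=1$, then $y_{j,a}\ge\omega/2\ge C_0/2$, so $\PP_j(\Tc_{j,a})\ge1/2$. This gives $w_{j,a}\le12\,\E_j\,u_j(t_{j,a})$. Taking expectations term by term in~\eqref{eq:charge},
\begin{equation}\label{eq:back}
\E\left[W\,\ind{\Nc\ge r}\right]\le C\,\E\sum_{j\in\Jc}\sum_{a\ge1}\chi_j\,e^{-cy_{j,a}}\,u_j(t_{j,a}).
\end{equation}

\textbf{Step 4: Summation.} If some $\chi_j=1$, then $\Nc\ge r-2$. So the double sum in~\eqref{eq:back} vanishes outside this event. Every pair $(j,a)$ with $\chi_j=1$ and $a\ge1$ satisfies $2^{b-1}\omega\le y_{j,a}<2^b\omega$ for exactly one integer $b\ge0$. For a given $b$, each $j$ occurs in at most one such pair. By Lemma~\ref{lem:sum} with $Y=2^b\omega$, the double sum is at most
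\[
\sum_{b\ge0}\frac{3\cdot2^b\omega}{\nu}\,e^{-c2^{b-1}\omega}\le\frac C\nu\,e^{-c\omega/4}.
\]
By~\eqref{eq:cond}, the factor $C/\nu$ is absorbed by decreasing $c$.
\end{proof}

\section{Regularization of a Singular Value Cluster}\label{sec:sv}

We now work in the rectangular case, again under~\eqref{eq:cond}. Let $N$ be the number of singular values of $\At$ that are at most $t$, so that $\Nc=n-d+2N$. The proof of Theorem~\ref{thm:sv} has three steps.
\begin{enumerate}
\item A thin block of columns that are not quiet is unlikely to have small singular values (Lemma~\ref{lem:thin}).
\item If $W$ is small, a random thin block inherits a constant fraction of the small singular values beyond the first $k-1$ (Lemma~\ref{lem:light}).
\item If $W$ is large, Lemma~\ref{lem:core} gains a factor $e^{-c\omega}$ at the price of one singular value, and we iterate.
\end{enumerate}

\begin{lemma}[Thin blocks]\label{lem:thin}
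There is an absolute constant $c_0>0$ with the following property. Let $\mb X\in\R^{n\times d'}$, with $d'\le c_0\omega$, have independent entries with $|\mb X_{ij}-\E\mb X_{ij}|\le1$. Let $\mb 0\preceq\mb Q\preceq\Id$ be fixed, and suppose that $\sum_i\Var(\mb X_{ij})\mb Q_{ii}\ge\omega/2$ for every $j$. Then, for every integer $r\ge1$,
\[
\PP\left\{\mb X^\top\mb Q\mb X\text{ has at least $r$ eigenvalues in }[0,\omega/4]\right\}\le e^{-cr\omega}.
\]
\end{lemma}

This is a net argument, applied after normalizing by $\E\,\mb X^\top\mb Q\mb X$ so that the mean of $\mb X$ plays no role. See Appendix~\ref{app:thin}. For the next lemma and the theorem, set
\begin{equation}\label{eq:t}
\theta:=\min\left\{1,\frac{c_0\omega}{8d}\right\},\qquad t^2:=\frac{\theta\omega}{4800}.
\end{equation}

\begin{lemma}[Light columns]\label{lem:light}
For every integer $\ell\ge1$,
\[
\PP\{N\ge k-1+\ell\text{ and }W\le1/4\}\le2e^{-c\ell\omega}.
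\]
\end{lemma}

The proof samples each column with probability $\theta$, conditions on the remaining columns, and applies Lemma~\ref{lem:thin}. See Appendix~\ref{app:light}. We can now prove the main theorem.

\begin{theorem}\label{thm:sv}
Let $\A\in\R^{n\times d}$ and $1\le k\le d\le n$. Suppose that $\nu=\nu_k$ and $\omega=\nu_km_k$ satisfy~\eqref{eq:cond}. Then, for every integer $\ell\ge1$,
\[
\PP\left\{\At\text{ has at least $k-1+\ell$ singular values that are at most }\frac{c\rho\,\omega}{\sqrt{d+\omega}}\right\}\le e^{-c\ell\omega}.
\]
\end{theorem}

\begin{proof}
The scale in~\eqref{eq:t} satisfies $t\ge c\omega/\sqrt{d+\omega}$. Put $\pi_\ell=\PP\{N\ge k-1+\ell\}$. Markov's inequality and Lemma~\ref{lem:core}, with $r=n-d+2(k-1+\ell)$, give
\[
\PP\{N\ge k-1+\ell\text{ and }W>1/4\}\le4e^{-c\omega}\pi_{\ell-1}.
\]
Together with Lemma~\ref{lem:light}, this yields $\pi_\ell\le4e^{-c\omega}\pi_{\ell-1}+2e^{-c\ell\omega}$. Since $\pi_0\le1$, induction gives $\pi_\ell\le(6e^{-c\omega})^\ell$. This is at most $e^{-c\ell\omega/2}$ because $\omega\ge C_0$.
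\end{proof}

In the remaining results, \eqref{eq:cond} is assumed only where it is stated.

\begin{corollary}\label{cor:block}
Let $\nu=\nu_k>0$ and $m=n-d+k$. If $\nu m\ge3C_0\log(1/\nu)$, then
\[
\PP\left\{\sigma_{d-k+1}(\At)\le c\rho\,\nu m/\sqrt n\right\}\le e^{-c\nu^2km}.
\]
Consequently, \eqref{eq:main} holds whenever $\nu_k\ge\nu_0>0$, with $c=c(\nu_0)$.
\end{corollary}

\begin{proof}
Let $g=\lfloor\nu k\rfloor$ and $k'=k-g\ge1$. Any $m_{k'}\times k'$ submatrix extends to an $m\times k$ submatrix by adding at most $g(m+k)\le2\nu km$ entries, each of variance at most $1/4$. Its total variance is therefore at least $\nu km/2$. Hence $\nu_{k'}\ge\nu/2$ and $\omega':=\nu_{k'}m_{k'}\ge\nu m/2$. Since $\log(2/\nu)\le\frac32\log(1/\nu)$, condition~\eqref{eq:cond} holds for $k'$. Apply Theorem~\ref{thm:sv} with $k'$ and $\ell=g+1\ge\nu k$, and use $d+\omega'\le2n$.

Now let $\nu\ge\nu_0$. If the condition on $\nu m$ fails, then $km\le m^2$ is bounded in terms of $\nu_0$. In that case the right side of~\eqref{eq:main} exceeds $1$ once $c(\nu_0)$ is small enough.
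\end{proof}

\begin{corollary}\label{cor:all}
Suppose that all $s_{ij}\ge\nu_0>0$, and let $C,c$ depend on $\nu_0$. For $0<\delta<1$, with probability at least $1-\delta$,
\[
\sigma_{d-k+1}(\At)>c\rho\,\frac{n-d+k}{\sqrt n}\qquad\text{for all $k$ with }k(n-d+k)\ge C\log(2/\delta).
\]
If $n=d$, then also $\E\,\#\{i:\sigma_i(\At)\le x\}\le C(1+x\sqrt n/\rho)$ for every $x\ge0$.
\end{corollary}

\begin{proof}
The integers $km_k$ are distinct, so summing~\eqref{eq:main} gives a geometric series. For the second claim, write the expectation as $\sum_k\PP\{\sigma_{n-k+1}(\At)\le x\}$ and apply~\eqref{eq:main} to the terms with $k\ge x\sqrt n/(c\rho)$.
\end{proof}

The next result is the converse. Its proof, in Appendix~\ref{app:worst}, adds large entries outside the block of least variance so that only this block matters.

\begin{proposition}[Worst-case inputs]\label{prop:worst}
Let $\A\in\R^{n\times d}$, $1\le k<d\le n$ and $\varepsilon>0$. There is a matrix $\A'\in\A+\rho\Z^{n\times d}$ whose rounding $\At'$ satisfies
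\[
\PP\{\sigma_{d-k+1}(\At')\le\varepsilon\}\ge e^{-4\nu_kkm_k}.
\]
\end{proposition}

The matrix $\A'$ has the same $p_{ij}$ as $\A$. So if~\eqref{eq:main} holds on all of $\A+\rho\Z^{n\times d}$, then $\nu_k\ge c/4-(\log2)/(4km_k)$.

The two results can also be compared when $\nu_k$ is small. Let $V=\nu_kkm_k$ be the least total variance of a block. Proposition~\ref{prop:worst} produces $k$ tiny singular values with probability at least $e^{-4V}$. Under~\eqref{eq:cond}, Theorem~\ref{thm:sv} with $\ell=k$ says that $2k-1$ of them occur with probability at most $e^{-cV}$.

\begin{remark}\label{rem:sharp}
The threshold in~\eqref{eq:main} has the right order. For $q_0=\rho/2$ and $\A=\mb 0$, the matrix $2\At/\rho$ consists of $d$ columns of an $n\times n$ random sign matrix $\mb S$. Wei~\cite{wei} proved that $\sigma_{n-m+1}(\mb S)\le Cm/\sqrt n$ with probability at least $1-e^{-cm}$. By interlacing, $\sigma_{d-k+1}(\At)\le C\rho m_k/\sqrt n$ with probability at least $1-e^{-cm_k}$.

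Condition~\eqref{eq:cond} cannot be dropped either. Take $q_0=0$, $n=2d$, $k=1$, and all entries equal to $\rho(\log d)/(4d)$. Then $\omega\sim\frac14\log(1/\nu)$ as $d\to\infty$. Each column rounds to zero with probability $d^{-1/2+o(1)}$, so $\sigma_d(\At)=0$ with probability tending to one.
\end{remark}

\section{Separation of an Eigenvalue Cluster}\label{sec:sym}

For symmetric rounding we have $m=k$, and the minimum in~\eqref{eq:nu} runs over all $k\times k$ submatrices, principal or not. Here Lemma~\ref{lem:core} suffices by itself.

\begin{theorem}\label{thm:sym}
Let $\At$ be the symmetric rounding of a symmetric matrix $\A\in\R^{n\times n}$. Suppose that $\nu=\nu_k>0$ and $\nu k\ge C_0\log(1/\nu)$. Then any fixed interval of length at most $\rho k\sqrt{\nu/(6n)}$ contains $6k$ or more eigenvalues of $\At$ with probability at most $e^{-c\nu k^2}$.
\end{theorem}

\begin{proof}
Let $\lambda$ be the midpoint of the interval and put $t^2=k\omega/(24n)$, where $\omega=\nu k$. The interval lies in $[\lambda-t,\lambda+t]$.

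Suppose that $\Nc\ge4k$. Each eigenvalue of $\Hb$ in $[-t,t]$ contributes at least $1/2$ to $\tau(t)$, so $\tau(t)\ge2k$. By Lemma~\ref{lem:avg}, at most $k-1$ indices are quiet, and they have total weight at most $k-1$. The light indices have total weight at most $24nt^2/\omega=k$. Hence $W\ge1$.

Lemma~\ref{lem:core} now gives $\PP\{\Nc\ge r\}\le e^{-c\omega}\PP\{\Nc\ge r-2\}$ for all $r\ge4k$. Apply this for $r=6k,6k-2,\dots,4k$.
\end{proof}

\begin{corollary}\label{cor:sym}
Under symmetric rounding, suppose that $s_{ij}\ge\nu_0>0$ for all $i\ne j$, and let $C,c$ depend on $\nu_0$.
\begin{enumerate}
\item[(a)] For every $k\ge1$, any fixed interval of length at most $c\rho k/\sqrt n$ contains $k$ or more eigenvalues of $\At$ with probability at most $2e^{-ck^2}$.
\item[(b)] The expected number of eigenvalues in a fixed interval of length $x$ is at most $C(1+x\sqrt n/\rho)$.
\item[(c)] Let $0<\delta<1/2$ and $k\ge C\sqrt{\log(n/\delta)}$. With probability at least $1-\delta$, no interval of length $c\rho k/\sqrt n$ contains $k$ or more eigenvalues.
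\end{enumerate}
Conversely, take the grid $\rho\Z$. For every $n\ge2$ and $\varepsilon>0$ there is a symmetric $\A$, with all $s_{ij}=1/4$, such that some interval of length $\varepsilon$ contains $\lfloor\sqrt{\log_2n}\rfloor$ eigenvalues of $\At$ with probability $1-o(1)$ as $n\to\infty$.
\end{corollary}

See Appendix~\ref{app:sym} for the proof.

\section{Conclusions}

A spectral gap, a tall shape and a bound on the norm are all unnecessary for SR to lift a cluster of small singular values. What is needed is rounding variance on every $(n-d+k)\times k$ submatrix.

Our results have three limitations. The constants are not explicit, and we do not claim that the powers of $\nu_k$ in Corollary~\ref{cor:block} are optimal. The inputs in Proposition~\ref{prop:worst} and Corollary~\ref{cor:sym} have large entries, so formats with very few bits may have smaller failure probabilities. Finally, the threshold in~\eqref{eq:main} is optimal only in the worst case. When $\A$ has few small singular values and all the others are very large, we expect that $\sqrt n$ can be replaced by the square root of an effective dimension. Proving this would be a step toward determining the singular values of $\At$ for each individual input.

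\appendix
\section{Appendix}

\subsection{Prior Work}\label{app:prior}

\paragraph{Stochastic rounding as a regularizer.}
The smallest singular value bounds of~\cite{dexter,myd} use the column variance $\nu_{\rm col}=\min_j\frac1n\sum_is_{ij}$. Our parameter satisfies $\nu_1m_1\ge n\nu_{\rm col}-d/4$. So when $d\le2n\nu_{\rm col}$ and $n\nu_{\rm col}\ge C\log(1/\nu_{\rm col})$, Theorem~\ref{thm:sv} with $k=\ell=1$ recovers their order $\rho\sqrt{n\nu_{\rm col}}$, though not their leading constant $1$. For nearly square matrices, $\nu_1$ can vanish while $\nu_{\rm col}$ is close to $1/4$. By Proposition~\ref{prop:worst}, the column variance alone then gives no bound. The cluster theorem of~\cite{myd} concerns the expected \emph{increase} of a sum of squares. That is a different quantity from ours, and neither result implies the other.

\paragraph{Bounds that hold for every input.}
The closest earlier work is that of Nguyen. For square matrices with i.i.d.\ bounded noise of variance one, \cite[Theorem~1.7]{nguyen} bounds the probability that $\sigma_{n-k+1}\le c_1k/\sqrt n$ by $n^ke^{-c_2k^2}$, for $k$ above a constant. His Theorem~1.16 gives the same bound for eigenvalues of symmetric matrices in an interval. After rescaling, such noise fits our model, so Corollaries~\ref{cor:block} and~\ref{cor:sym}(a) replace the factor $n^k$ in these two bounds by $2$. Tikhomirov~\cite{tikh} proved a norm-free bound of order $\sqrt n$ on the smallest singular value when $n\ge(1+\delta)d$, for i.i.d.\ noise with no moment assumptions.

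For Gaussian noise, Sankar, Spielman and Teng~\cite{sst} treated the smallest singular value of a square matrix (see also~\cite{hsw}). Aizenman et al.~\cite{apsss} bounded eigenvalue counts in intervals. The expectation bounds in Corollaries~\ref{cor:all} and~\ref{cor:sym} are discrete analogues of these results, with an additive constant that the Gaussian bounds do not have. For discrete noise, the smallest singular value bounds of~\cite{taovu,jss} restrict the norm of the input or the number of its large singular values.

\paragraph{Pure noise.}
The orders $m_k/\sqrt n$ and $km_k$ are familiar from centered random matrices. See Szarek~\cite{szarek} for square Gaussian matrices, Rudelson and Vershynin~\cite{rv} for the smallest singular value of rectangular matrices, and~\cite{wei,df,pf} for later developments. These results do not allow an arbitrary deterministic summand.

\paragraph{Sources of the methods.}
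Bounding an eigenvalue count through the Schur complement formula, interlacing and concentration is a standard method; see Erd\H{o}s, Schlein and Yau~\cite{esy}. Passing to a random block of columns and projecting away the others goes back to~\cite{rv}, and Nguyen~\cite{nguyen} uses a related reduction. Proposition~\ref{prop:worst} adapts an example of Rudelson, recorded in~\cite[Example~1.1]{jss}, and a similar example in~\cite{taovu}. The new ingredient is the argument of Section~\ref{sec:core}.

\subsection{Proof of Lemma~\ref{lem:quad}}\label{app:quad}

We use two standard facts about a vector $\mb x$ with independent coordinates, each confined to an interval of length $2$.
\begin{itemize}
\item Talagrand's inequality~\cite[Corollary~4.10]{ledoux}: a convex $L$-Lipschitz function of $\mb x$ deviates from its median by $z$ or more with probability at most $4e^{-z^2/(16L^2)}$.
\item The convex Poincar\'e inequality~\cite[Theorem~3.17]{blm}: $\Var f(\mb x)\le4\,\E\|\nabla f(\mb x)\|^2$ for differentiable convex $f$.
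\end{itemize}
The extension by tangent planes below follows~\cite{adamczak}.

\begin{proof}
By enlarging $C$, we may assume that $y$ is large. The positive and negative parts of $\mb B$ satisfy $\|\mb B_\pm\mb x\|\le\|\mb B\mb x\|$. It therefore suffices to treat $\mb B\succeq\mb 0$, with deviation $y/40$.

Let $f(\mb z)=\mb z^\top\mb B\mb z$ and $\Omega=\{\mb z:\|\mb B\mb z\|\le3\sqrt y\}$. The median of $\|\mb B\mb x\|$ is at most $2\sqrt y$, so $\PP\{\mb x\notin\Omega\}\le4e^{-y/16}$. The function
\[
\hat f(\mb z)=\sup_{\mb z_0\in\Omega}\left\{f(\mb z_0)+2\langle\mb B\mb z_0,\mb z-\mb z_0\rangle\right\}
\]
is convex and $6\sqrt y$-Lipschitz, and it equals $f$ on $\Omega$. Let $\mu$ be a median of $\hat f(\mb x)$. Then $|f(\mb x)-\mu|\le y/160$ with probability at least $1-8e^{-cy}>1/2$.

On the other hand, $\Var f(\mb x)\le16y$. By Chebyshev's inequality, $|f(\mb x)-\E f(\mb x)|\le y/160$ with probability greater than $1/2$. The two events intersect, so $|\mu-\E f(\mb x)|\le y/80$. The claim follows because $y/160+y/80<y/40$.
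\end{proof}

\subsection{Proof of Lemma~\ref{lem:predict}}\label{app:predict}

\begin{proof}
\textbf{Step 1: Definitions.} Let $\mb h$ be column $j$ of $\Hb$ without its diagonal entry. Put
\[
\mb R=t(\Hb-\mathrm it\Id)^{-1},\qquad\mb R_j=t(\Hb^{(j)}-\mathrm it\Id)^{-1},\qquad\mb P_j=t^2\big((\Hb^{(j)})^2+t^2\Id\big)^{-1}.
\]
Then $\|\mb R\|,\|\mb R_j\|\le1$ and $\im\mb R_j=\mb R_j^*\mb R_j=\mb P_j$. Likewise $u_i(t)=\im\mb R_{ii}$. The Schur complement formula gives $\mb R_{jj}=-t^2/Z$, where
\[
Z=\mathrm it^2-t\Hb_{jj}+\mb h^\top\mb R_j\mb h .
\]
Hence $u_j(t)=t^2\im Z/|Z|^2$. Define
\[
y_j(t):=\im\E_jZ=t^2+\E_j\,\mb h^\top\mb P_j\mb h,\qquad w_j(t):=\frac{t^2y_j(t)}{|\E_jZ|^2}.
\]
Part (b) follows from $|\E_jZ|\ge y_j(t)$.

\textbf{Step 2: Part (a).} The matrix $\mb P_j$ is continuous and nondecreasing in $t$, which gives the first three properties. Pad $\mb R_j$ and $\mb P_j$ with a zero row and column at position $j$. The block inversion formula gives $\mb R-\mb R_j=\mb R\mb e_j\mb e_j^\top\mb R/\mb R_{jj}$. This matrix has rank one and norm at most $2$, so the moduli of its diagonal entries sum to at most $2$. Thus $\sum_i|u_i(t)-(\mb P_j)_{ii}|\le2$. Since the coordinates of $\mb h$ are independent and $s_{ij}\le1/4$,
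\[
y_j(t)\ge\sum_{i\in\Ic}s_{ij}(\mb P_j)_{ii}\ge\eta_j(t)-\tfrac12 .
\]

\textbf{Step 3: Part (c).} Condition on $\Hb^{(j)}$ and write $y=y_j(t)$. We may assume that $y\ge16$. Let $\mb B$ be the real or the imaginary part of $\mb R_j$. It is real symmetric, with $\|\mb B\|\le1$ and
\[
\E_j\|\mb B\mb h\|^2\le\E_j\|\mb R_j\mb h\|^2=\E_j\,\mb h^\top\mb P_j\mb h\le y.
\]
Also $t|\Hb_{jj}-\E\Hb_{jj}|\le t\le\sqrt y\le y/4$. By Lemma~\ref{lem:quad}, $|Z-\E_jZ|\le y/2$ except with probability $Ce^{-cy}$. When this holds, both $\im Z/y$ and $|Z|/|\E_jZ|$ lie in $[1/2,3/2]$. Therefore $2/9\le u_j(t)/w_j(t)\le6$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:thin}}\label{app:thin}

\begin{proof}
We may assume that $r\le d'$.

\textbf{Step 1: Normalization.} By independence,
\[
\mb G:=\E\,\mb X^\top\mb Q\mb X=(\E\mb X)^\top\mb Q(\E\mb X)+\Diag\Big(\sum_i\Var(\mb X_{ij})\mb Q_{ii}\Big)_j\succeq\frac\omega2\Id .
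\]
Put $\mb D=\mb G^{-1/2}\mb X^\top\mb Q\mb X\mb G^{-1/2}-\Id$. On the event in the lemma, $\mb z^\top\mb X^\top\mb Q\mb X\mb z\le\frac12\mb z^\top\mb G\mb z$ for all $\mb z$ in an $r$-dimensional subspace. So $\mb D$ has $r$ eigenvalues that are at most $-1/2$.

\textbf{Step 2: A net.} Let $\mathcal K$ be the spectral-norm unit ball of $\R^{d'\times r}$. It has a $1/4$-net $\mathcal K_0\subset\mathcal K$ in this norm with at most $9^{rd'}$ elements. By Step~1, the maximum of the bilinear form $\tr(\mb U^\top\mb D\mb V)$ over $\mathcal K\times\mathcal K$ is at least $r/2$. By bilinearity, its maximum over $\mathcal K_0\times\mathcal K_0$ is at least half as large. With $\phi(\mb Z)=\tr(\mb Z^\top\mb D\mb Z)$, we have
\[
\tr(\mb U^\top\mb D\mb V)=\phi\big(\tfrac{\mb U+\mb V}2\big)-\phi\big(\tfrac{\mb U-\mb V}2\big).
\]
Hence $|\phi(\mb Z)|\ge r/8$ for one of at most $2\cdot81^{rd'}$ fixed matrices $\mb Z\in\mathcal K$.

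\textbf{Step 3: Concentration.} Fix $\mb Z\in\mathcal K$. Let $\mb x=\operatorname{vec}(\mb X)$ and
\[
\mb B=\tfrac\omega2\big(\mb G^{-1/2}\mb Z\mb Z^\top\mb G^{-1/2}\big)\otimes\mb Q .
\]
Then $\mb 0\preceq\mb B\preceq\Id$ and $\frac\omega2\phi(\mb Z)=\mb x^\top\mb B\mb x-\E\,\mb x^\top\mb B\mb x$. Moreover,
\[
\E\|\mb B\mb x\|^2\le\E\,\mb x^\top\mb B\mb x=\tfrac\omega2\|\mb Z\|_F^2\le r\omega/2.
\]
Lemma~\ref{lem:quad} with $y=r\omega/2$ gives $\PP\{|\phi(\mb Z)|\ge r/8\}\le Ce^{-cr\omega}$. Since $d'\le c_0\omega$ and $\omega\ge C_0$, a union bound completes the proof if $c_0$ is small and $C_0$ is large.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:light}}\label{app:light}

\begin{proof}
Independently of $\At$, let $J\subseteq[d]$ contain each column independently with probability $\theta$. Define
\[
\mb Q:=t^2\big(\At_{J^c}\At_{J^c}^\top+t^2\Id\big)^{-1},\qquad
J':=\Big\{j\in J:\sum_is_{ij}\mb Q_{ii}\ge\omega/2\Big\},\qquad r:=\lceil\ell/512\rceil .
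\]
Let $\mathcal B$ be the event that $|J|\le c_0\omega$ and that $\At_{J'}^\top\mb Q\At_{J'}$ has at least $r$ eigenvalues in $[0,\omega/4]$. Both $\mb Q$ and $J'$ are determined by $J$ and $\At_{J^c}$. Conditioning on these and applying Lemma~\ref{lem:thin} gives $\PP(\mathcal B)\le e^{-cr\omega}$.

It remains to show that $\PP(\mathcal B\mid\At)\ge1/2$ for every outcome $\At$ with $N\ge k-1+\ell$ and $W\le1/4$. Fix such an outcome.

\textbf{Step 1: Removing the quiet columns.} The matrix $\At\At^\top$ has at least $n-d+k=m$ eigenvalues in $[0,t^2]$. So $t^2(\At\At^\top+t^2\Id)^{-1}$ dominates one half of an orthogonal projector of rank $m$. Lemma~\ref{lem:avg}, applied to the diagonal of this projector, shows that at most $k-1$ columns are quiet.

The right singular vectors with singular values at most $t$ span a space of dimension at least $k-1+\ell$. This space therefore contains an $\ell$-dimensional subspace $\mathcal V$ whose vectors vanish on all quiet coordinates. Let $\mb V\in\R^{d\times\ell}$ be an orthonormal basis of $\mathcal V$, with rows $\mb v_j^\top$. Since $\mb V\mb V^\top\preceq2t^2(\At^\top\At+t^2\Id)^{-1}$, we have $\|\mb v_j\|^2\le2u_j(t)$. Let $\mathcal L$ be the set of light columns. By~\eqref{eq:t},
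\[
\|\mb v_j\|^2\le\frac{48t^2}\omega=\frac\theta{100}\quad(j\in\mathcal L),\qquad\sum_{j\in\mathcal L}\|\mb v_j\|^2\ge\ell-2W\ge\frac\ell2 .
\]

\textbf{Step 2: Sampling.} Put $\mb Y=\theta^{-1}\sum_{j\in J\cap\mathcal L}\mb v_j\mb v_j^\top\in\R^{\ell\times\ell}$. Over the choice of $J$,
\[
\E\tr\mb Y\ge\frac\ell2,\qquad
\Var(\tr\mb Y)\le\frac1\theta\sum_{j\in\mathcal L}\|\mb v_j\|^4\le\frac\ell{100},\qquad
\E\tr\mb Y^2\le\sum_{i,j}\langle\mb v_i,\mb v_j\rangle^2+\frac\ell{100}=1.01\,\ell .
\]
By the inequalities of Chebyshev and Markov, the three bounds
\[
\tr\mb Y\ge\ell/4,\qquad\tr\mb Y^2\le8\ell,\qquad|J|\le8\theta d\le c_0\omega
\]
hold together with probability at least $1-0.16-0.13-0.125>1/2$. Assume that they do.

The eigenvalues of $\mb Y$ below $1/8$ sum to at most $\ell/8$, so the others sum to at least $\ell/8$. By Cauchy--Schwarz, there are at least $(\ell/8)^2/(8\ell)=\ell/512$ of the latter. Hence there is an $r$-dimensional subspace $\mathcal V'\subseteq\mathcal V$ on which
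\begin{equation}\label{eq:capture}
\|\mb z_J\|^2\ge\frac\theta8\|\mb z\|^2 .
\end{equation}

\textbf{Step 3: Passing to the block.} Since $\At_{J^c}\At_{J^c}^\top\preceq\At\At^\top$, we have $\mb Q_{ii}\ge u_i(t)$ for every row $i$. So every column in $J\setminus J'$ is quiet, and $\mb z_J$ is supported on $J'$ for $\mb z\in\mathcal V$. The ridge regression formula gives, for $\mb z\in\mathcal V'$,
\[
\mb z_{J'}^\top\At_{J'}^\top\mb Q\At_{J'}\mb z_{J'}
=\min_{\mb g}\left\{\|\At_J\mb z_J+\At_{J^c}\mb g\|^2+t^2\|\mb g\|^2\right\}
\le\|\At\mb z\|^2+t^2\|\mb z\|^2\le2t^2\|\mb z\|^2 .
\]
By~\eqref{eq:capture} and~\eqref{eq:t}, the right side is at most $(\omega/300)\|\mb z_{J'}\|^2$. Also by~\eqref{eq:capture}, the map $\mb z\mapsto\mb z_{J'}$ is injective on $\mathcal V'$. The min--max principle now shows that $\mathcal B$ holds.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:worst}}\label{app:worst}

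\begin{proof}
Take $\rho=1$ and $0\le q_0<1$. Rounding commutes with the addition of an integer matrix. After adding one, we may assume that $q_0$ is a nearest grid point to every entry of $\A$. Permute the rows and columns so that a block attaining the minimum in~\eqref{eq:nu} is in the top left corner. The opposite block is square, of size $d-k\ge1$. For a large integer $L$, put
\[
\A'=\A+\begin{pmatrix}\mb 0&L\,\mb 1\mb e_1^\top\\ \lfloor Lq_0\rfloor\,\mb e_1\mb 1^\top&L^2\Id\end{pmatrix}.
\]

For $0\le p\le1/2$ we have $-\log(1-p)\le p/(1-p)\le4p(1-p)$. So the whole corner rounds to $q_0$ with probability at least $e^{-4\nu_kkm_k}$. On this event, the four blocks of $\At'$ are
\[
\mb X_{11}=q_0\mb 1\mb 1^\top,\quad\mb X_{12}=L\,\mb 1\mb e_1^\top+O(1),\quad\mb X_{21}=Lq_0\,\mb e_1\mb 1^\top+O(1),\quad\mb X_{22}=L^2\Id+O(1),
\]
with implied constants depending only on $n$. Hence $\mb F:=\mb X_{11}-\mb X_{12}\mb X_{22}^{-1}\mb X_{21}=O(1/L)$.

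The vectors $\mb z=(\mb x,-\mb X_{22}^{-1}\mb X_{21}\mb x)$, with $\mb x\in\R^k$, form a $k$-dimensional subspace. On it, $\|\At'\mb z\|=\|\mb F\mb x\|\le\|\mb F\|\|\mb z\|$. Thus $\sigma_{d-k+1}(\At')\le\|\mb F\|\le\varepsilon$ for large $L$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sym}}\label{app:sym}

\begin{proof}
(a) The claim is trivial if $k>n$. It is also trivial if $k$ is bounded in terms of $\nu_0$, after decreasing $c$. Otherwise let $k'=\lfloor k/6\rfloor\ge2$. A $k'\times k'$ submatrix has at most $k'$ diagonal entries, so $\nu_{k'}\ge\nu_0/2$. Apply Theorem~\ref{thm:sym} with $k'$.

(b) Sum the tail probabilities of the count, using (a) for $k\ge x\sqrt n/(c\rho)$.

(c) Let $2x$ be the length allowed in (a). Every interval of length $x$ lies in one of the intervals $[ax,(a+2)x]$ with $a\in\Z$. Since $\|\At-\A\|\le n\rho$, every eigenvalue of $\At$ is within $n\rho$ of an eigenvalue of $\A$. So only a fixed set of at most $n(2n\rho/x+3)\le Cn^3$ of these intervals can meet the spectrum of $\At$. By (a), the failure probability is at most $Cn^3e^{-ck^2}\le\delta$.

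For the converse, take $\rho=1$ and $k=\lfloor\sqrt{\log_2n}\rfloor$. Let $\mb D=\Diag(\lceil i/k\rceil)_{i\in[n]}$ and $\A=\frac12\mb 1\mb 1^\top+L\mb D$, with $L$ a large integer. Then $\At=\mb X+L\mb D$, where $\mb X$ is a uniformly random symmetric $0/1$ matrix.

The $\lfloor n/k\rfloor$ full diagonal $k\times k$ blocks of $\mb X$ are independent, and each vanishes with probability $2^{-k(k+1)/2}\ge n^{-1/2-o(1)}$. So with probability $1-o(1)$ one of them, say the $b$-th, vanishes. In $\At-bL\Id$, the complementary principal block has an inverse of norm $O(1/L)$, with a constant depending only on $n$. Its Schur complement is therefore $O(1/L)$. As in Appendix~\ref{app:worst}, $\At-bL\Id$ has $k$ singular values of size $O(1/L)$. For large $L$, this places $k$ eigenvalues of $\At$ within $\varepsilon/2$ of $bL$.
\end{proof}

\end{document}
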